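# Tight Trade-offs for Balanced Dispersion with $l$-Hop Communication on 1-Interval Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-balanced dispersion problem, $k$ mobile agents must spread as evenly as possible over $n$ nodes. On dynamic graphs that are connected in every round, deterministic agents with 1-hop visibility can do this with global communication, but in general not with face-to-face communication. Saxena, Kaur and Mondal asked what happens in between. We determine the imbalance that is unavoidable, in the worst case over such graphs, when each agent makes one broadcast of radius $l\ge1$ per round.

For $l\le \min\{n,k\}/4-3$, the smallest discrepancy (maximum load minus minimum load) that a deterministic algorithm can guarantee is $\Theta(\min\{n/l,\sqrt{k/l}\})$. Our main result concerns randomized algorithms against an adaptive adversary. For $k\ge 2n^2$ and $k^{20}\le T\le 2^{cn/l}$, where $c>0$ is an absolute constant, the smallest discrepancy reachable with high probability in $T$ rounds is
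$$\Theta\Big(\frac{n}{l\sqrt{\log T}}\Big).$$
For classical dispersion with $k=n$ and $l\le n/12-2$, the optimal expected time is $2^{\Theta(n^2/l)}$. The two discrepancy lower bounds also hold for message-passing load balancing of indivisible tokens with the same locality.

## 1. Introduction

The *dispersion problem* of Augustine and Moses [1] asks $k\le n$ mobile agents to occupy distinct nodes of an $n$-node graph. Load balancing asks the nodes of a network to share a collection of tokens evenly. Saxena, Kaur and Mondal [2] joined the two problems by treating the agents themselves as the load.

**Definition 1 (discrepancy and $k$-balanced dispersion).** The *load* of a node is the number of agents on it. The *discrepancy* of a configuration is its maximum load minus its minimum load. A configuration of $k$ agents is a *$k$-balanced dispersion* if its discrepancy is at most 1.

On a static graph, agents can learn where the surplus is and then carry it to where it is needed. On a dynamic graph, such directions may be out of date after one round, so the distance that a message travels within a round becomes the critical resource. The results of [2] treat the two extremes of this resource, and its conclusion asks which radii make the problem unsolvable.

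For load balancing, solvability is only the first question. An algorithm that misses perfect balance by one agent would still be useful, as would a fast randomized algorithm. We therefore ask how well the load can be balanced with radius $l$ in $T$ rounds by any algorithm at all. We find that a constant radius forces a discrepancy linear in $n$ when there are many agents. Over a wide range of running times, randomization is worth a factor $\Theta(\sqrt{\log T})$ in the radius.

## 2. Model

We use the model of [2], with randomization added.

**Dynamic graph:** The *footprint* is a simple graph $G=(V,E)$ with $n\ge2$ nodes and fixed port numbers. Nodes have neither identifiers nor storage. For each round $r$, an adversary selects a spanning subgraph $\mathcal G_r$, called the *snapshot*.

**Definition 2 (1-interval connectivity [5]).** A dynamic graph is *1-interval connected* if all its snapshots are connected.

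All dynamic graphs in this paper have this property. Distances refer to the current snapshot.

**Agent:** There are $k$ agents with distinct IDs. They know $l$, and their memory and message size are unrestricted. A node of load 0 is a *hole*, and a node of load at least 2 is a *multinode*. The *name* of an occupied node is the least ID on it.

**Visibility model:** Agents have 1-hop visibility. The *view* of an agent consists of the IDs at its node, the ports whose edges are present, and the IDs at the other end of each such edge.

**Communication model:** Each synchronous round has three steps.

- **Communicate:** Each agent obtains its view and sends one message, which reaches all agents within distance $l$. Messages are not relayed within a round.
- **Compute:** Each agent updates its memory and chooses whether and where to move.
- **Move:** Each agent crosses at most one present edge.

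**Adversary:** The adversary is *adaptive*. It knows the algorithm and the past execution, but not the random bits of the current or later rounds.

Our algorithms work for every footprint and initial configuration, and the randomized ones use private random bits. Our lower bounds use the complete footprint and co-located agents. They hold even if the agents know $n$ and $k$ and share their random bits.

We write $x(v)$ for the load of $v$ at the beginning of a round, and $x(X)$ for the total load of a set $X$. A prime denotes the value at the end of the round. Logarithms have base 2, and $a^+=\max\{a,0\}$. For an integer $h$, called a *level*, define
$$\Psi(h)=\sum_{v\in V}(x(v)-h)^+=\max_{X\subseteq V}\big(x(X)-h|X|\big).\tag{1}$$

## 3. Related work

Kshemkalyani, Molla and Sharma [3] solved dispersion on 1-interval connected graphs with 1-hop visibility and global communication, by sliding agents along paths. They also showed that face-to-face communication is insufficient for deterministic algorithms. Saxena, Kaur and Mondal [2] extended the algorithm to balanced dispersion and proved impossibility results for fixed footprints.

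The closest result on intermediate radii is Theorem 5.1 of Saxena and Mondal [4]. It shows that $n-1$ deterministic agents with 1-hop visibility cannot explore if their radius is at most $\lceil\hat D/2\rceil-3$, where $\hat D$ is the dynamic diameter. Its proof prevents dispersion by reversing a segment of a sorted path. That argument is the origin of our Lemma 5.1. It concerns exact dispersion and does not address larger discrepancies or randomization.

On static graphs, randomized local balancing of tokens reaches constant discrepancy [8, 9]. On adversarial dynamic graphs, divisible load can be balanced in polynomial time [6, 7]. For indivisible tokens, Gilbert, Meir, Paz and Schwartzman [7] proved that matching-based algorithms cannot guarantee discrepancy below $n-1$. We take the sorting adversary from [6, 7], and the use of prefix sums as an invariant from [7].

Staircases with long steps are familiar as stable states of particular local rules, for example in ice piles [10] and in path local search for edge orientation [11]. Here they obstruct every algorithm. The main new ingredient of this paper is the moving barrier of Section 6. Table 1 compares the results.

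**Table 1.** Balancing on 1-interval connected graphs. Parameter ranges for our results are given in Section 4.

| Source | Algorithms | Communication | Result |
|---|---|---|---|
| [2, 3] | deterministic | global | exact balance in $O(k)$ rounds |
| [2, 3] | deterministic | face-to-face | exact balance impossible in general |
| [4] | deterministic, $k=n-1$ | $l\le\lceil\hat D/2\rceil-3$ | dispersion impossible |
| [7] | matching-based, tokens | neighbours | discrepancy at least $n-1$ |
| This paper | deterministic | $l$ hops | discrepancy $\Theta(\min\{n/l,\sqrt{k/l}\})$ |
| This paper | randomized, $k\ge2n^2$ | $l$ hops | discrepancy $\Theta(n/(l\sqrt{\log T}))$ |
| This paper | randomized, $k=n$ | $l$ hops | dispersion time $2^{\Theta(n^2/l)}$ |

## 4. Our contribution

Let $l\ge1$. The following bounds are worst-case bounds over footprints, adversaries and initial configurations.

1. Deterministic $k$-balanced dispersion is impossible if $l\le\min\{n,k\}/4-3$, and possible if $l\ge2\min\{n,k\}$. This answers the question of [2] up to a constant factor when the number of missing edges is unrestricted. (Theorems 5.1 and 7.1)

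2. For $l\le\min\{n,k\}/4-3$, the optimal deterministic discrepancy is $\Theta(\min\{n/l,\sqrt{k/l}\})$. The lower bound holds in every round, and the upper bound in all but fewer than $k^3$ rounds. (Theorems 5.1 and 7.1)

3. There is a constant $c>0$ with the following property. For $k\ge2n^2$ and $k^{20}\le T\le2^{cn/l}$, the optimal discrepancy reachable within $T$ rounds with probability at least $1-1/T$, by agents that know $n,k,T$, is $\Theta(n/(l\sqrt{\log T}))$. (Theorems 6.1 and 8.1)

4. For $12l+24\le k\le n$, randomized dispersion needs $2^{\Omega(k^2/l)}$ expected rounds. This is tight when $k=n$ and the agents know $n$. (Theorems 6.2 and 8.2)

## 5. Impossibility for deterministic algorithms

Throughout Sections 5 and 6, the footprint is a clique and $b=2l+4$. The idea is that agents in the middle of a path segment with $b$ nodes cannot tell which way the segment faces.

**Construction of the dynamic graph:** At the beginning of a round, list the nodes as $v_1,\dots,v_n$ in non-increasing order of load, breaking ties in a fixed way. Let $S(m)=x(v_1)+\dots+x(v_m)$.

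A *window* with integer *centre* $m$ is the sublist $v_{m-b/2+1},\dots,v_{m+b/2}$. Its *span* is the interval $[m-b/2,m+b/2]\subseteq[0,n]$. The adversary selects disjoint windows and reverses some of them. The snapshot is the path that follows the resulting list.

Let $P(m)$ be the number of agents on the first $m$ nodes of this path at the end of the round, and put
$$\bar S(m)=\tfrac12\big(S(m-b/2)+S(m+b/2)\big).$$

**Lemma 5.1.** *Fix the state at the beginning of the round, the agents' random bits, and the windows. For each centre $m$, there are a number $a_m\ge0$ and a labelling $\sigma_m=\pm1$ of the two orientations of its window such that*
$$P(m)=\bar S(m)+\sigma_ma_m,$$
*whatever the orientations of the other windows.*

*Proof.* Let $X$ and $Y$ be the first and second halves of the window. Agents on its two middle nodes hear only from its $2l+2$ inner nodes. Each inner node has the same two neighbours, through the same ports, under all orientations. Hence the net number $f$ of agents moving from $X$ to $Y$ does not depend on the orientations.

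Only the middle edge leaves the first $m$ nodes of the path. So $P(m)$ equals $S(m-b/2)+x(X)-f$ in one orientation and $S(m-b/2)+x(Y)+f$ in the other. The average of these two values is $\bar S(m)$. ∎

**Definition 3 (barrier).** A *barrier* is a real convex function $B$ on an integer interval $\{h_-,\dots,h_+\}$ with $B(h_-)\le k-nh_-$ and $B(h_+)\le0$. Levels strictly between $h_-$ and $h_+$ are *inner*. The *terrace* of an inner level $h$ is
$$J_h=[\,B(h)-B(h+1),\ B(h-1)-B(h)\,].$$
A configuration *respects* $B$ if $\Psi\ge B$ on the domain of $B$.

The length of $J_h$ is the second difference of $B$ at $h$. Terraces have disjoint interiors, and those of higher levels lie further left. By (1), the inequality $\Psi\ge B$ always holds at $h_-$ and $h_+$.

**Lemma 5.2.** *If the configuration respects $B$ and the window with centre $m$ has its span in $J_h$, then $\bar S(m)\ge B(h)+hm$.*

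*Proof.* It suffices to show $S(j)\ge B(h)+hj$ for each integer $j\in J_h\cap[0,n]$. For such $j$, the convex function $t\mapsto B(t)+tj$ is minimized at $h$.

Take $t=x(v_j)$, or $t=x(v_1)$ if $j=0$. Then $S(j)=\Psi(t)+tj$. There are three cases.

- If $h_-\le t\le h_+$, then $S(j)\ge B(t)+tj$.
- If $t>h_+$, then $S(j)\ge h_+j\ge B(h_+)+h_+j$.
- If $t<h_-$, then $S(j)\ge k-(n-j)t\ge k-(n-j)h_-\ge B(h_-)+h_-j$.

Each right-hand side is at least $B(h)+hj$. ∎

**Theorem 5.1.** *For every deterministic algorithm with co-located agents, the adversary can keep the discrepancy*

1. *at least $D$ forever, for any integer $D\ge2$ with $2b(D+1)\le n$ and $bD(D+1)\le2k$;*
2. *at least 2 forever, if $\min\{n,k\}\ge4l+12$.*

*In particular, it can keep the discrepancy at $\Omega(\min\{n/l,\sqrt{k/l}\})$ when $1\le l\le\min\{n,k\}/4-3$.*

*Proof.* Call a load vector $y$ with $k$ agents a *staircase* if every integer strictly between $h_-=\min y$ and $h_+=\max y$ is the load of at least $b$ nodes. We first show that the adversary can maintain the discrepancy of any staircase with $h_+-h_-\ge2$.

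The function $B(h)=\sum_v(y(v)-h)^+$ is a barrier. Its terraces lie in $[0,n]$, have integer endpoints, and have length at least $b$. The co-located configuration respects it, because $(k-h)^+\ge B(h)$ for $h\ge0$.

In each round, the adversary places one window in each terrace and gives it the orientation $+1$. If $m$ is the centre used for $J_h$, then (1) and Lemmas 5.1 and 5.2 give
$$\Psi'(h)\ge P(m)-hm\ge B(h).$$
Thus $B$ is respected forever. Since $B(h_+-1)>0$, some load is always at least $h_+$. Since $B(h_-+1)>k-n(h_-+1)$, some load is always at most $h_-$.

For part 1, let $K=bD(D+1)/2$ and give every node $\lfloor(k-K)/n\rfloor$ agents. Choose disjoint groups of $b$ nodes, numbered $0,\dots,D$, and add $i$ agents to each node of group $i$. Fewer than $n$ agents remain, and at least $n/2$ nodes are outside the groups. Put at most two remaining agents on each of those nodes. This is a staircase of discrepancy $D$.

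For part 2, write $k=pn+q$ with $0\le q<n$.

- If $q\ge b+2$, use one node of load $p+2$, $q-2$ nodes of load $p+1$, and load $p$ elsewhere.
- Otherwise $p\ge1$ and $n-q-2\ge b$. Use one node of load $p-1$, $q+1$ nodes of load $p+1$, and load $p$ elsewhere.

Both are staircases of discrepancy 2. The last assertion follows from part 1 when $\min\{n/l,\sqrt{k/l}\}$ exceeds a sufficiently large constant, and from part 2 otherwise. ∎

## 6. Lower bounds for randomized algorithms

Both results of this section use the following adversary.

**Construction of the dynamic graph:** In each round, sort the nodes as in Section 5 and take all windows with spans $[0,b],[b,2b],\dots$ inside $[0,n]$. Reverse each independently with probability $1/2$.

This adversary looks only at the loads. We may therefore fix all random bits of the agents in advance. Given the past, the numbers $a_m$ of Lemma 5.1 are then fixed, and the signs $\sigma_m$ are independent and uniform.

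### 6.1 Lower bound with $k\ge n^2$ agents

**High-level idea:** If a terrace contains $s$ windows, the agents can cross the barrier there by guessing $s$ signs. A fixed barrier thus lasts about $2^s$ rounds. We need one that lasts $2^{\Omega(s^2)}$ rounds, so we lower the barrier after a correct guess and raise it after a wrong one.

The difficulty is that the agents may stake many agents on one guess. However, a wrong guess then piles agents up, which increases $\Psi$ at many nearby levels. This allows us to account for larger stakes with wider deformations of the barrier. Their effects on the terrace lengths form a convergent series.

Let $s\ge128$ be a power of two with $400bs^2\le n$. Put
$$L=100bs,\qquad D=\lfloor n/(4L)\rfloor\ge s,\qquad p=\lfloor k/n\rfloor\ge D.$$
On $\{p-D,\dots,p+D\}$, define
$$F(p+i)=\frac n2(D-i)-\frac L2(D^2-i^2).$$
This is a barrier. Its terraces have length $L$ and lie in $[n/4,3n/4]$, and $F(p)\ge3nD/8$. The co-located configuration respects it, since
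$$\Psi(h)\ge k-h\ge\tfrac n2(p+D-h)\ge F(h).$$
The middle inequality is linear in $h$ and holds at both ends of the domain.

**The moving barrier:** A *scale* is a number $\theta$ in the infinite sequence $s,s/2,s/4,\dots$. Its *width* is $w=\max\{1,\theta\}$. Its *cells* are the sets $\{iw,\dots,(i+1)w-1\}$ for $i\in\mathbb Z$.

Let $\varphi(t)$ equal $1-2t^2$ on $[0,\frac12]$, $2(1-t)^2$ on $[\frac12,1]$, and 0 for $t\ge1$. For a cell $I$ of scale $\theta$, define the *bump*
$$\beta_{\theta,I}(h)=2b\theta\,\varphi\big(\operatorname{dist}(h,I)/w\big).$$
The analysis keeps a nonnegative integer counter $c_{\theta,I}$ for each bump. All counters start at zero, and only finitely many are nonzero at any time. Set
$$B=F-\sum_{\theta,I}c_{\theta,I}\,\beta_{\theta,I}.$$
The counters are *small* if those of scale $s$ are at most $s^2$ and all others are at most $s$.

**Lemma 6.1.** *If the counters are small, then $B$ is a barrier whose terraces lie in $[0,n]$ and have lengths between $4bs$ and $2L$. Every configuration respecting it has discrepancy at least $n/(3200bs)$.*

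*Proof.* We have $|\varphi'|\le2$ and $\varphi'(0)=0$, and $\varphi'$ is 4-Lipschitz. So the values, first differences and second differences of a bump are bounded in absolute value by $2b\theta$, $4b\theta/w$ and $8b\theta/w^2$, respectively. At most three bumps of each scale are nonzero somewhere on $\{h-1,h,h+1\}$. Moreover,
$$\sum_{\theta<s}\theta=s,\qquad\sum_{\theta<s}\frac\theta w=1+\log s\le s,\qquad\sum_{\theta<s}\frac\theta{w^2}\le3.$$
Adding the contribution of scale $s$, the function $F-B$ has

- values between 0 and $6bs^2+6bs^3\le nD/8$;
- first differences of absolute value at most $12bs^2+12bs^2\le n/4$;
- second differences of absolute value at most $72bs+24bs=96bs$.

This proves the first assertion and gives $B(p)\ge nD/4$. If $\Psi(p)\ge nD/4$, some load is at least $p+D/4$, while the minimum load is at most $p$. Finally, $D\ge n/(800bs)$. ∎

Consider a round that begins with small counters and a configuration respecting $B$. For each inner level $h$, select the first $s$ windows with spans in $J_h$. They exist by Lemma 6.1. For their centres $m$, put
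$$g_m=\bar S(m)-hm-B(h),\qquad Z_m=P(m)-hm-B(h)=g_m+\sigma_ma_m.$$
Lemma 5.2 gives $g_m\ge0$. Define the *stake* of $h$ by
$$\alpha_h=\Big(\min_m\,(a_m-g_m)\Big)^+,$$
where $m$ ranges over these $s$ centres. Stakes do not depend on the signs.

Call an inner level *lucky* if its sequence of $s$ signs changes at most once, and *unlucky* otherwise. Inner levels are lucky independently, each with probability $2s2^{-s}\le2^{-s/2}$. Let $u(h)$ be the distance from $h$ to the nearest unlucky level, or $\infty$ if there is none. There are $2D-1\ge s$ inner levels, so for each inner $h$,
$$\Pr[u(h)\ge j]\le2^{-js/2}\qquad(1\le j\le s).\tag{2}$$

**Lemma 6.2.** *For every inner level $h$ with $u(h)<\infty$,*
$$\Psi'(h)\ \ge\ B(h)-\min\{\alpha_h,\,2Lu(h)^2\}+\sum_{t\text{ unlucky}}\big(\alpha_t-b|t-h|\big)^+.\tag{3}$$

*Proof.* Let $t$ be unlucky with $\alpha_t>0$. At its centres, $Z_m\ge\alpha_t$ if $\sigma_m=+1$, and $Z_m\le-\alpha_t$ if $\sigma_m=-1$. The block of $b$ path nodes between consecutive centres $m$ and $m+b$ ends the round with $bt+Z_{m+b}-Z_m$ agents. The signs change in both directions. Hence $t$ has a *heavy* block with at least $bt+2\alpha_t$ agents and a *light* block with at most $bt-2\alpha_t$ agents.

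Let $h^*$ be an inner level such that no unlucky level other than $h^*$ lies between $h$ and $h^*$, ends included. Let $m$ be a centre selected for $h^*$, and let $X$ consist of the first $m$ nodes of the path. For each unlucky $t\ne h^*$ with $\alpha_t>b|t-h|$, modify $X$ as follows.

- If $t>h$, then $t>h^*$, so the blocks of $t$ lie in $X$. Remove its light block.
- If $t<h$, then $t<h^*$, so the blocks of $t$ lie outside $X$. Add its heavy block.

These blocks are disjoint, and each modification increases $x'(X)-h|X|$ by at least $2\alpha_t-b|t-h|$. By (1),
$$\Psi'(h)\ge P(m)-hm+\sum_{t\ne h^*\text{ unlucky}}(\alpha_t-b|t-h|)^+.\tag{4}$$

First take $h^*$ to be a nearest unlucky level, and choose $m$ with $\sigma_m=+1$. Then $Z_m\ge\alpha_{h^*}$. The function $f(t)=B(t)+tm$ is minimized at $h^*$ and has second differences at most $2L$. Therefore
$$f(h)-f(h^*)\le2L(1+\dots+u(h))\le2Lu(h)^2,$$
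and
$$P(m)-hm=Z_m+f(h^*)-hm\ge\alpha_{h^*}+B(h)-2Lu(h)^2.$$
So (4) gives (3) with $2Lu(h)^2$ in place of the minimum. If $h$ is unlucky, then $u(h)=0$ and we are done.

If $h$ is lucky, we may also take $h^*=h$ and choose $m$ minimizing $a_m-g_m$. Then $Z_m\ge-\alpha_h$, and (4) gives (3) with $\alpha_h$ in place of the minimum. ∎

**Updating the counters:** Each inner level $h$ with $\alpha_h>0$ *activates* one counter $c_{\theta,I}$. Here $\theta$ is the largest scale with $4b\theta\le\alpha_h$, and $I$ is the cell of that scale containing $h$. For an active counter, let $u$ be the maximum of $u(h)$ over all inner levels in its cell. Update the counter once, as follows.

- If $u=0$, subtract 1, unless it is already zero.
- If $u\ge1$ and $\theta<s$, add 4.
- If $u\ge1$ and $\theta=s$, add $100\min\{u,s\}^2$.

Other counters are unchanged. A round is *exceptional* if $u(h)\ge s$ for some inner level $h$.

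**Lemma 6.3.** *If the round is not exceptional, then $\Psi'\ge B'$, where $B'$ is defined by the updated counters.*

*Proof.* At the two end levels, this follows from $B'\le F$. Fix an inner level $h$.

The minimum in (3) is positive only if $h$ is lucky and $\alpha_h>0$. In that case, the counter activated by $h$ increases, and its bump equals $2b\theta$ at $h$. If $\theta<s$, this lowers $B(h)$ by $8b\theta>\alpha_h$. If $\theta=s$, it lowers $B(h)$ by at least $200bs\,u(h)^2=2Lu(h)^2$. So the increases cover the minimum in (3).

Each counter that decreases was activated by an unlucky level $t$ in its cell, and distinct counters have distinct activating levels. If its bump is nonzero at $h$, then $|t-h|\le2(w-1)\le2\theta$. Hence
$$\alpha_t-b|t-h|\ge2b\theta\ge\beta_{\theta,I}(h).$$
The decreases therefore raise $B(h)$ by at most the sum in (3). ∎

**Lemma 6.4.** *With probability at least $1-3nT2^{-s^2/400}$, none of the first $T$ rounds is exceptional and the counters remain small throughout them.*

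*Proof.* Stop the process after an exceptional round, or when the counters cease to be small. By Lemmas 6.1 and 6.3, every round up to that point begins with a respected barrier.

Put $\lambda_s=2^{1/400}$, and $\lambda_\theta=2^{s/16}$ for $\theta<s$. Define
$$\Phi=\sum_{\theta,I}\big(\lambda_\theta^{\,c_{\theta,I}}-1\big).$$
Condition on the past, which determines the active counters. Let $\delta$ be the change of one of them. Its cell has at most $s$ levels, so (2) gives $\Pr[u\ge j]\le s2^{-js/2}$ for $1\le j\le s$. For $\theta<s$,
$$\mathbb E[\lambda_\theta^\delta\,\mathbf 1_{u\ge1}]\le s2^{-s/2}2^{s/4}=s2^{-s/4}.$$
For $\theta=s$,
$$\mathbb E[\lambda_s^\delta\,\mathbf 1_{u\ge1}]\le\sum_{j=1}^s s2^{-js/2}2^{j^2/4}\le2s2^{-s/4}.$$
Since $s\ge128$, both bounds are at most $2^{-24}<1-1/\lambda_\theta$.

When $u=0$, a positive active counter has its power $\lambda_\theta^{\,c_{\theta,I}}$ divided by $\lambda_\theta$. Its term in $\Phi$ therefore does not increase in expectation. An active counter at zero adds at most 1 in expectation. At most $n$ counters are active in a round, so the stopped process has $\mathbb E\Phi\le nT$ after $T$ rounds.

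If the counters are not small, then $\Phi\ge2^{s^2/400}-1$. By Markov's inequality, this has probability at most $2nT2^{-s^2/400}$. By (2), an exceptional round occurs with probability at most $nT2^{-s^2/2}$. ∎

**Theorem 6.1.** *There is a constant $c>0$ such that the following holds for $l\ge1$, $k\ge n^2$ and $n\le T\le2^{cn/l}$. Against the adversary above, every algorithm with co-located agents has discrepancy at least $cn/(l\sqrt{\log T})$ throughout the first $T$ rounds, with probability at least $1-1/T$.*

*Proof.* Let $s$ be the least power of two that is at least $128\sqrt{\log T}$. Since $b\le6l$, we have $400bs^2\le n$ when $c$ is small enough. Also $3nT2^{-s^2/400}\le3T^{-38}\le1/T$. The result follows from Lemmas 6.1, 6.3 and 6.4. ∎

**Remark 6.1.** Theorems 5.1 and 6.1 use the agent model only through Lemma 5.1. That lemma also holds for processors with IDs and unlimited memory that send any number of tokens along each edge. It requires only that the transfer over an edge be determined by the states, random bits and neighbour lists of the nodes within $l$ hops of its ends. A constant number of message exchanges per round corresponds to $l=O(1)$. In that setting, the linear lower bound of [7] extends, up to a constant factor, to all deterministic algorithms.

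### 6.2 Lower bound with $k\le n$ agents

A node with one agent can send only one agent. Stakes are therefore bounded near a dispersed configuration, and a single potential suffices.

**Theorem 6.2.** *Let $l\ge1$ and $12l+24\le k\le n$. Against the adversary above, every algorithm with co-located agents needs $2^{\Omega(k^2/l)}$ expected rounds to reach dispersion.*

*Proof.* The quantity $\psi=\Psi(1)$ is $k$ minus the number of occupied nodes, so dispersion means $\psi=0$. Put
$$K=\lfloor k/4\rfloor,\quad s=\lfloor k/(2b)\rfloor-1\ge2,\quad\lambda=2^s-1,\quad\Phi=\lambda^{(K-\psi)^+}.$$
Initially $\Phi=1$.

Suppose $\psi<K$. Multinodes hold at most $2\psi$ agents, so at least $k/2$ nodes have load 1. Select $s$ windows consisting of such nodes. At their centres, $\bar S(m)=\psi+m$ and $a_m\in\{0,1\}$. By (1),
$$\psi'\ge\psi+\max_m\sigma_ma_m.$$
If some $a_m$ is zero, then $\Phi'\le\Phi$. Otherwise,
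$$\mathbb E\Phi'\le\big(2^{-s}\lambda+(1-2^{-s})/\lambda\big)\Phi=\Phi.$$

Suppose $\psi\ge K$. At most one window contains both holes and occupied nodes, so at most three path edges join a hole to an occupied node. Thus $\psi'\ge\psi-3$ and $\Phi'\le\lambda^3$.

Stop the process at dispersion. After $T\ge1$ rounds, $\mathbb E\Phi\le1+T\lambda^3$. Dispersion has therefore occurred with probability at most $2T\lambda^{3-K}$. Finally, $(K-3)\log\lambda=\Omega(k^2/l)$. ∎

## 7. Deterministic balancing in 1-interval connected graphs

We match Theorem 5.1 with a local version of the sliding technique of [3]. Let $l\ge1$ and $\rho=\lceil l/2\rceil$.

### 7.1 The algorithm

A *slide* is a path $u_0,\dots,u_j$ with $1\le j\le\rho$ such that $x(u_j)\le x(u_0)-2$ and every interior node has load $x(u_0)-1$. Only its last node can be a hole. Its *code* is the sequence of names of its nodes, with a final hole represented by the port leading to it. Fix a total order on codes.

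Two slides *conflict* if they share an occupied node. In every round, the agents broadcast their views. A slide is executed if it precedes every other slide that conflicts with it. To execute it, the least agent on each $u_i$ with $i<j$ moves to $u_{i+1}$.

### 7.2 Correctness and analysis of the algorithm

**Theorem 7.1.** *The algorithm needs no knowledge of $n$ or $k$. In all but fewer than $k^3$ rounds, the discrepancy is at most*
$$1+2\min\{n/l,\sqrt{k/l}\}$$
*and also at most $n-1$. If $l\ge2\min\{n,k\}$, the agents reach a $k$-balanced dispersion within $k^3$ rounds and never move again.*

*Proof.* We first check that the rule is local. Let $v$ be a sending node of a slide, and let another slide share an occupied node $z$ with it. Every edge of the second slide has an occupied endpoint within distance $\rho-1$ of $z$. That endpoint is within distance $2\rho-1\le l$ of $v$. So all senders of a slide know it and all slides conflicting with it, and they make the same decision.

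If a slide exists, the first slide in the order is executed. Executed slides share no occupied node and create no holes. If one ends in a hole, the number of occupied nodes increases. Otherwise, that number is unchanged and $\sum_vx(v)^2$ decreases. These two quantities are positive integers bounded by $k$ and $k^2$. Hence fewer than $k^3$ rounds contain a slide.

Consider a round without a slide. Loads at distance at most $\rho$ then differ by at most 1. Otherwise, take a closest pair $u,v$ with $x(u)\ge x(v)+2$. Every interior node of a shortest path between them has load at least $x(u)-1$ and at most $x(v)+1$, so that path is a slide.

Suppose the discrepancy in this round is $\Delta\ge2$. Follow a path from a node of maximum load to a node of minimum load. For each intermediate level $h$, the last node with load above $h$ is followed by at least $\rho$ nodes of load exactly $h$. Counting nodes and agents gives
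$$\rho(\Delta-1)\le n-2,\qquad \rho\Delta(\Delta-1)/2\le k-2.$$
These imply both discrepancy bounds. They cannot both hold if $\rho\ge\min\{n,k\}$. Finally, a balanced configuration has no slide in any snapshot. ∎

## 8. Randomized balancing in 1-interval connected graphs

### 8.1 Balancing with $k\ge2n^2$ agents

Assume that $l\ge1$, that $T\ge k^{20}$, and that the agents know $n,k,T$. Put
$$\tau=\max\{1,\lfloor l/124\rfloor\},\qquad s=\lfloor\sqrt{\log T}/6\rfloor\ge1.$$
For a level $h$, let $V_+$, $V_0$ and $V_-$ be the sets of nodes with load above, equal to and below $h$. Call $h$ *thin* if
$$\min x+2\le h\le\max x-2\qquad\text{and}\qquad|V_0|\le\tau s.$$

**High-level idea:** If no level is thin, the discrepancy is at most $3+n/(\tau s)$. At a thin level, the agents try to move $\tau$ units of load from $V_+$ to $V_-$ in one round. The set $V_0$ is small enough that they guess a way across it with probability $2^{-O(s)}$. A wrong guess can increase $\Psi$ only at level $h$, and $s$ consecutive correct guesses outweigh all earlier wrong ones.

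#### 8.1.1 The algorithm

**Stage 1:** Run the algorithm of Section 7 for $k^3$ rounds. At some point the discrepancy is at most $n-1$, so every load is at least $n+1$. Later slides are disjoint and preserve both bounds. At the end of the stage, the least agent on each node stays there permanently. Names are now fixed.

**Stage 2:** Alternate a *census* with a one-round *trial*, starting with a census. In a census, the agents stand still for $n$ rounds and flood all pairs (name, load). By connectivity, each pair reaches a new node in every round until all nodes have it.

Trials are grouped into *phases*. A phase begins by choosing the least thin level $h$. If there is none, all agents terminate. The phase repeats trials at $h$ until either $\Psi(h)$ or the discrepancy is smaller than at the start of the phase.

In a trial, each node broadcasts its view and fresh random choices through its permanent agent. Ties are broken by names.

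**Trial for $l<124$:** Each node is silent with probability $1/2$. Otherwise it makes the following independent uniform choices, whenever there is a candidate.

- A node of $V_+\cup V_0$ announces a *head*. The candidates are its neighbours in $V_0$ and its least neighbour in $V_-$.
- A node of $V_0\cup V_-$ announces a *tail*. The candidates are its neighbours in $V_0$ and its least neighbour in $V_+$.

One agent moves from $u$ to $v$ exactly when $v$ is the head of $u$ and $u$ is the tail of $v$.

**Trial for $l\ge124$:** A node of $V_0$ that has $\tau$ nodes of $V_0$ within distance $6\tau$ becomes a *leader* with probability $1/(2\tau)$. Its *team* consists of its $\tau$ nearest nodes of $V_0$, itself included.

A *proposal* is a pair $(X,Y)$ with $X\subseteq V_+\cup V_0$, $Y\subseteq V_0\cup V_-$ and $|X|=|Y|$. Each node $v$ uses the first applicable rule, if any.

1. If $x(v)\ge h+2$ and the nearest node $z\notin V_+$ is within distance $3\tau$, propose $(\{v\},\{z\})$. If $x(v)\le h-2$ and the nearest node $z\notin V_-$ is within distance $3\tau$, propose $(\{z\},\{v\})$.

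2. Let $N_+(v)$ and $N_-(v)$ be the $\tau$ nearest nodes of $V_+$ and of $V_-$. Each is *available* if it exists and lies within distance $25\tau$. If both are available, propose $(N_+(v),N_-(v))$.

3. If $v$ is a leader, propose a uniformly random pair among the following options, if there are any. The set $X$ is its own team or an available $N_+(v)$. The set $Y$ is the team of another leader within distance $25\tau$, or an available $N_-(v)$.

A proposal $(X,Y)$ is *accepted* unless a node with a smaller name proposes $(\tilde X,\tilde Y)$ with $X\cap\tilde X\ne\emptyset$ or $Y\cap\tilde Y\ne\emptyset$.

For an accepted proposal of $v$, match $X$ to $Y$ in order of names. Join each matched pair by the lexicographically first shortest path inside the ball of radius $31\tau$ around $v$. One agent moves forward across each edge of each such path, all in the same round.

#### 8.1.2 Correctness and analysis of the algorithm

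**Lemma 8.1.** *If $h$ is thin and all loads are at least $n+1$, a trial can be carried out in one round. It does not increase the maximum load, decrease the minimum load, or increase $\Psi(t)$ for any $t\ne h$.*

*Proof.* The first kind of trial uses only messages from neighbours and sends at most one agent from each node.

In the second kind, the proposal of $v$ is contained in, and determined by, its ball of radius $31\tau$. Competing proposers are within distance $62\tau$ of $v$, so acceptance is determined within distance $93\tau$. A node on one of the paths thus needs radius $124\tau\le l$. There are at most $n$ paths in total, so each node has enough agents to forward while keeping its permanent agent.

In both kinds, a node is the origin of at most one transfer and the destination of at most one. No node of $V_+$ is a destination, and no node of $V_-$ is an origin. Hence a load that increases ends at most at $h+1$, and a load that decreases ends at least at $h-1$. This proves the claims about the extreme loads and about $t\ge h+1$. For $t\le h-1$, use
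$$\Psi(t)=k-nt+\sum_v(t-x(v))^+.\qquad∎$$

**Lemma 8.2.** *Under the same assumptions, for every connected snapshot, with probability at least $2^{-9s}$ the trial either decreases $\Psi(h)$ by at least $\tau$ or decreases $\Psi(h-1)+\Psi(h+1)$.*

*Proof.* We distinguish three cases.

**Case 1: $l<124$.** Here $\tau=1$ and $|V_0|\le s$. Among the shortest paths from $V_+$ to $V_-$, take one whose pair of end names is lexicographically least. Its interior lies in $V_0$. Each successor along it is a candidate head, and each predecessor is a candidate tail.

Let $d_i$ be the number of neighbours in $V_0$ of its $i$th node. Any node is adjacent to at most three nodes of a shortest path, so $\sum_i d_i\le3s$. With probability at least
$$2^{-(s+2)}\prod_i(d_i+1)^{-2}\ge2^{-(s+2)}4^{-3s}\ge2^{-9s},$$
all path nodes choose along the path and all other nodes of $V_0$ are silent. Then no load in $V_0$ changes and a node of $V_+$ loses an agent. So $\Psi(h)$ decreases.

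**Case 2: $l\ge124$, and rule 1 or rule 2 applies somewhere.** With probability at least $(1-1/(2\tau))^{\tau s}\ge2^{-s}$, there is no leader. The proposal of the least proposer is accepted. If any accepted proposal comes from rule 1, then one of $\Psi(h+1)$ and $\Psi(h-1)$ decreases, and the other does not increase. Otherwise all accepted proposals come from rule 2, and $\Psi(h)$ decreases by at least $\tau$.

**Case 3: $l\ge124$, and rules 1 and 2 apply nowhere.** Say that a node is *rich* in one of $V_+,V_0,V_-$ if its ball of radius $3\tau$ contains at least $\tau$ nodes of that set.

Since rule 1 does not apply, this ball lies in $V_+$ for a node of maximum load, and in $V_-$ for a node of minimum load. In particular $n>3\tau$, and every such ball has more than $3\tau$ nodes. Thus every node is rich in some set, and both $V_+$-rich and $V_-$-rich nodes exist.

Take a shortest path from the $V_+$-rich nodes to the $V_-$-rich nodes. Its length exceeds $22\tau$, since rule 2 does not apply at its first node. By minimality, its interior nodes are $V_0$-rich. Let $z_1,\dots,z_j$ be its interior nodes at positions $1,1+19\tau,1+38\tau,\dots$, so that $j\ge2$.

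Choose a set $A_i$ of $\tau$ nodes of $V_0$ within distance $3\tau$ of $z_i$. These sets are disjoint, so $j\le s$. All their nodes are eligible to become leaders. With probability at least $2^{-j}2^{-s}$, there is exactly one leader $y_i$ in each $A_i$ and no other leader.

Assume that this happens. The team $Q_i$ of $y_i$ lies within distance $9\tau$ of $z_i$, so the teams are disjoint. Consecutive leaders are at distance at most $25\tau$, and other pairs are at distance at least $32\tau$. The sets $N_+(y_1)$ and $N_-(y_j)$ are available. Each leader has at most six options, so with probability at least $6^{-j}$ the proposals are
$$(N_+(y_1),Q_2),\qquad(Q_i,Q_{i+1})\ \text{ for }2\le i<j,\qquad(Q_j,N_-(y_j)).$$
All of them are accepted. Their net effect is to move $\tau$ units from $V_+$ to $V_-$, so $\Psi(h)$ decreases by $\tau$. The total probability is at least $24^{-s}\ge2^{-9s}$. ∎

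**Theorem 8.1.** *Let $l\ge1$, $k\ge2n^2$ and $T\ge k^{20}$, and let the agents know $n,k,T$. With probability at least $1-1/T$, the algorithm terminates within $T$ rounds. At termination, the discrepancy is at most $3+O(n/(l\sqrt{\log T}))$.*

*Proof.* At termination no level is thin, so the discrepancy is at most $3+n/(\tau s)$. It remains to bound the time.

Consider a phase at level $h$, and let $\psi_0$ be the initial value of $\Psi(h)$. Write $W=\Psi(h-1)+\Psi(h+1)$. In every configuration,
$$|V_0|=W-2\Psi(h).$$
We check by induction that Lemmas 8.1 and 8.2 apply to every trial of the phase. By Lemma 8.1, $W$ does not increase. If the phase continues, then $\Psi(h)\ge\psi_0$, so $|V_0|$ is at most its initial value. The extreme loads are also unchanged. Thus $h$ stays thin.

The same identity gives
$$\Psi(h)\le W/2\le\psi_0+\tau s/2$$
throughout the phase. So the phase cannot survive $s$ consecutive decreases of $\Psi(h)$ by $\tau$. Call a trial an *advance* if it decreases $W$ or ends the phase. By Lemma 8.2, whatever the history, one of the next $s$ trials is an advance with probability at least $2^{-9s^2}\ge T^{-1/4}$.

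Each phase either lowers the discrepancy, or preserves it and lowers $\sum_{t\ge0}\Psi(t)\le k^2$. Hence there are at most $nk^2$ phases. As $0\le W\le2k$, each has at most $2k+1$ advances. There are therefore at most $k^4$ advances in all.

The probability that some advance takes more than $s\lceil T^{1/2}\rceil$ trials is at most $k^4\exp(-T^{1/4})\le1/T$. Otherwise, the number of rounds is at most
$$k^3+n+k^4s\lceil T^{1/2}\rceil(n+1)\le3sT^{3/4}\le T.\qquad∎$$

For $T\le2^{cn/l}$, the additive constant is absorbed, and the bound matches Theorem 6.1.

### 8.2 Dispersion with $k=n$ agents

**Theorem 8.2.** *Let $k=n$ and $1\le l\le n$. Agents that know $n$ can achieve dispersion and terminate in $2^{O(n^2/l)}$ expected rounds.*

*Proof.* Alternate $n$ stationary rounds of flooding names with one moving round. In a flooding period, all agents learn $n$ names if the configuration is dispersed, and none does otherwise. They terminate in the first case.

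We give a moving round that reduces the number of holes with probability $2^{-O(n/l)}$. This suffices, because at most $n-1$ consecutive successes disperse any configuration. For the analysis, fix a shortest path $\pi$ from the set of multinodes to the set of holes, and let $d$ be its length.

**Case 1: $l<6$.** The least agent on each occupied node stays with probability $1/2$, and otherwise takes a uniformly random present edge. The degrees along $\pi$ sum to at most $3n$. So with probability at least $2^{-4n}$, one agent moves forward across each edge of $\pi$ and nobody else moves.

**Case 2: $l\ge6$.** Put $\rho=\lfloor l/6\rfloor$. A *route* is a path with between 1 and $2\rho$ edges on which only the last node may be a hole. Each occupied node becomes a leader with probability $1/(2\rho)$. The following routes are proposed whenever they exist.

- Each multinode proposes a route to a hole.
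- Each leader proposes, with probability $1/2$, a shortest route from a multinode to itself.
- Each leader proposes a shortest route to a uniformly chosen target. The possible targets are the other leaders to which it has a route, and one hole with a shortest route from it.

Ties are broken by codes, defined as in Section 7. A proposed route is executed if it precedes all other proposed routes that share a sending node with it. These decisions depend only on the views and random choices of occupied nodes within distance $6\rho\le l$.

Suppose $d\le2\rho$. With probability at least $2^{-n/\rho}$, there is no leader. Then some route is executed, and every executed route goes from a multinode to a hole. So the number of holes decreases.

Suppose $d>2\rho$. From the start of the interior of $\pi$, mark off $j=\lfloor(d-1)/\rho\rfloor$ consecutive segments of $\rho$ nodes. Consider the event that

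- each segment has exactly one leader, and there are no other leaders;
- the first leader, and no other, proposes a route from a multinode;
- each leader targets the next one, and the last targets a hole.

Each leader then has at most five possible targets. So the event has probability at least $2^{-j}2^{-n/\rho}10^{-j}\ge40^{-n/\rho}$. The proposed routes concatenate to a walk of length at most $d$ from a multinode to a hole. By minimality of $d$, this walk is a path. All its routes are executed, which fills one hole and creates none. ∎

## 9. Conclusion

We determined, up to constant factors, how the communication radius limits balanced dispersion on worst-case 1-interval connected graphs. Deterministic exact balance requires a radius proportional to $\min\{n,k\}$. Below that radius, the optimal discrepancy is $\Theta(\min\{n/l,\sqrt{k/l}\})$. With at least $2n^2$ agents and $k^{20}\le T\le2^{cn/l}$, randomization improves the discrepancy by a factor $\Theta(\sqrt{\log T})$.

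Our lower bounds remove $\binom{n-1}{2}$ edges of a clique in each round. The trade-off remains open for adversaries that may remove only a few edges. We also leave open the full randomized trade-off for $k<2n^2$, where the number of agents available to cross an edge becomes a further constraint.
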